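# Statistical Mechanics of Linear Recurrent Neural Networks: Kernel Renormalization Through Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computation over long times is thought to require many modes that neither grow nor decay, while a randomly connected network has almost none. We show that learning creates such modes, and we compute how many. We solve the Gibbs distribution of a linear recurrent network of $N$ neurons, with all weights learned, on a sequence of length $P=\alpha N$. The free energy is of order $N^2$, although there are only $O(N)$ constraints. The learned spectrum converges to a uniform disc together with a ring that carries a finite fraction $m$ of all eigenvalues. Whenever the weight noise $\sigma$ obeys $\sigma^2(1-\alpha)\le1$, the ring lies exactly on the unit circle. Otherwise its radius is $\sigma\sqrt{1-\alpha}$. At positive temperature, $m=\min\{\alpha,(1-\sigma^{-2})_+\}$ for essentially arbitrary inputs and targets. At zero temperature we solve the storage of a random sequence up to the capacity $\alpha=2$, and find a further phase in which $m=\alpha/2$ and a gap separates the ring from the disc. For delayed recall the model maps exactly onto the deep linear network of Li and Sompolinsky, whose large-depth transition becomes a transition of the spectrum. All results are proved.

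## I. Introduction

The eigenvalues of a random connectivity matrix fill a disc. Depending on its radius, activity either dies out or is unstable [1], and only a vanishing fraction of the modes is close to marginal. Networks with long memory have therefore been built by hand, from orthogonal matrices [2], hidden feedforward chains [3,4], or eigenvalues initialized near the unit circle [5]. Special plasticity rules can also produce many marginal modes [6]. We ask whether such structure follows from the training constraints alone. In the spirit of Gardner [7], what does a *typical* network that performs a long temporal task look like?

For feedforward linear networks, Li and Sompolinsky [8] answered the corresponding question with the Back-Propagating Kernel Renormalization (BPKR). At load $\alpha=P/N$, each layer multiplies the kernel by a scalar $u$. They found that at large depth $u$ tunes itself to $1$ if $\sigma^2(1-\alpha)<1$, and tends to $\sigma^2(1-\alpha)$ otherwise. The theory has since been made rigorous and extended to convolutions [9,10]. Nonlinear networks have been treated by Gaussian approximations [11,12], with shaped activations [13], and in the Bayes-optimal setting [14]. In all these works, different layers have independent weights under the prior.

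A recurrent network uses the same matrix at every step, so its layers cannot be integrated out one at a time. The infinite-width theories [15,16] and the mean-field theory of feature learning [17] keep the sequence length fixed as $N\to\infty$. Gradient descent on low-dimensional tasks gives low-rank changes of the connectivity [18], as does learning by output feedback [19]. We know of no earlier solution for the learned connectivity when the sequence length is proportional to $N$, which is the regime in which the memory of the network is fully used.

Here we give such a solution for linear neurons. Section II introduces the renormalization through time and states the main theorem. Section III describes the phase diagram, and Section IV treats several sequences and outputs. The proofs are in the Appendices.

## II. Kernel renormalization through time

### A. Statistical mechanics of learning in recurrent networks

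The network receives inputs $x_t\in\mathbb R^{N_0}$ and produces scalar outputs,
$$
r_t=Wr_{t-1}+\frac{Ux_t}{\sqrt{N_0}},\qquad f_t=\frac{a^\top r_t}{\sqrt N},\qquad 0\le t<P,\qquad r_{-1}=0. \tag{1}
$$
All of $W$, $U$ and $a$ are learned. Under the prior $\Pi$ their entries are independent centered Gaussians, with variance $\sigma^2/N$ for $W$ and $\sigma^2$ for $U$ and $a$. Given targets $Y=(y_0,\dots,y_{P-1})$, the Gibbs distribution at temperature $T$ is proportional to $e^{-|f-Y|^2/2T}\,\Pi$. Integrating out $U$ gives the partition function
$$
Z=\mathbb E_\Pi\frac{e^{-|f-Y|^2/2T}}{(2\pi T)^{P/2}}
=\mathbb E_\Pi\frac{\exp[-\frac12Y^\top(K+TI)^{-1}Y]}{\sqrt{\det 2\pi(K+TI)}}, \tag{2}
$$
where the kernel $K$ is the covariance of $f$ given $W$ and $a$.

**Thermodynamic limit:** We let $N,P\to\infty$ with $P/N\to\alpha>0$ and $\sigma$ fixed. We consider three tasks and attach a number $\beta$ to each.

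* **Task A, arbitrary data** ($\beta=0$). The temperature $T>0$ is fixed, and $\alpha$ and $N_0$ are arbitrary. We assume only that $|Y|=o(N)$ and that, for some constant $C$, $|x_0|^2/N_0\ge N^{-C}$ and $|x_t|^2/N_0\le N^C$ for all $t$.
* **Task B, storing a random sequence** ($\beta=\alpha/2$). Here $T=0$, $N_0=1$, $x_t=\delta_{t0}$, the $y_t$ are independent standard Gaussians, and $\alpha<2$.
* **Task C, delayed recall** ($\beta=\alpha$). Here $T=0$, $N_0=1$, $x_0=1$, later inputs are arbitrary, $Y=(0,\dots,0,1)$, and $\alpha<1$.

**Zero temperature:** At $T=0$, $Z$ is the prior density of $f$ at $Y$, and the Gibbs distribution is $\Pi$ conditioned on $f=Y$. In task B this defines both for almost every $Y$. In task C we set $T=0$ in the last expression of Eq. (2). The bounds on $\alpha$ are the classical capacities. By the Cayley–Hamilton theorem, the impulse response obeys a linear recurrence of order $N$, which excludes $\alpha>2$ in task B and $\alpha>1$ in task C.

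### B. The back-propagating gains

Propagating the readout backward in time gives the vectors $v_k=(W^\top)^ka/\sqrt N$. Let $Q_n$ be the Gram matrix of $v_0,\dots,v_{n-1}$, with $\det Q_0=1$. We define the *gains* $u_0,\dots,u_{N-1}$ by
$$
\pi_n:=\frac{\det Q_n}{\det Q_{n-1}}=u_0u_1\cdots u_{n-1},
\qquad
D_n:=\tfrac12\log\det Q_n=\tfrac12\sum_{j<n}(n-j)\log u_j. \tag{3}
$$
The following is a version of the standard reduction of Gaussian matrices [20].

**Lemma 1.** *Let $H$ be the matrix of $W^\top$ in the basis obtained by orthonormalizing $v_0,v_1,\dots$. Then $H_{j,j-1}=\sqrt{u_j}$, and $H$ vanishes below this subdiagonal. Under $\Pi$, the gains and the entries $H_{ij}$ with $i\le j$ are independent, with $u_j\sim\sigma^2\chi^2_{N-j}/N$ and $H_{ij}\sim\mathcal N(0,\sigma^2/N)$.*

Thus the network contains a hidden chain, whose gains decrease linearly under the prior. The determinant in Eq. (2) contributes a weight of the form $e^{-D_n}$. By Eq. (3), this weight removes $n-j$ degrees of freedom from $u_j$. Each of the first $n$ gains is left with the *same* number, $N-n$, so learning flattens the beginning of the chain.

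**Relation to deep networks:** In task C this can be seen exactly. For $P<N$, the Gibbs density of $u_0,\dots,u_{P-1}$ is proportional to
$$
\exp\Big(-\frac1{2\sigma^2u_0\cdots u_{P-1}}\Big)\prod_{j<P}u_j^{(N-P)/2-1}e^{-Nu_j/2\sigma^2}, \tag{4}
$$
and the rest of $H$ keeps its prior law (Appendix A). In the feedforward network of Ref. [8], the kernel is the input kernel $K_0$ times $L$ independent factors $\sigma^2\chi_N^2/N$ [9,10]. Their Gibbs density at $T=0$ is precisely Eq. (4) when $L=P$ and $Y^\top K_0^{-1}Y=\sigma^{-2}$.

In the other tasks, the length of the flat part is itself an order parameter.

### C. The solution

Put $G(x)=x-1-\log x$ and
$$
F(m,u)=\frac12\int_0^m s\log[\sigma^2(1-s)]\,ds+\frac{m(1-m)}2\,G\Big(\frac u{\sigma^2(1-m)}\Big). \tag{5}
$$

> **Theorem.** In each of the tasks A, B and C, let
> $$m=\min\{\alpha,\max\{\beta,\,1-\sigma^{-2}\}\},\qquad u=\max\{1,\ \sigma^2(1-m)\}. \tag{6}$$
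> The following limits hold in probability under the Gibbs distribution, and in task B also over $Y$.
>
> (i) *Free energy.* $-N^{-2}\log Z\to F(m,u)$.
>
> (ii) *Gains.* $N^{-1}\sum_j\big(\sqrt{u_j}-\sqrt{u_\infty(j/N)}\big)^2\to0$, where $u_\infty(s)=u$ for $s<m$ and $u_\infty(s)=\sigma^2(1-s)$ for $s\ge m$.
>
> (iii) *Spectrum.* The empirical eigenvalue distribution $\mu_N$ of $W$ converges weakly to
> $$\mu_\infty=m\,\mathrm{Unif}\{|z|=\sqrt u\}+(1-m)\,\mathrm{Unif}\{|z|\le\sigma\sqrt{1-m}\}. \tag{7}$$

## III. The phase diagram

Eq. (6) gives three regimes.

| Regime | Ring mass $m$ | Ring radius | Disc radius |
|---|---|---|---|
| $\sigma^2(1-\beta)<1$ | $\beta$ | $1$ | $\sigma\sqrt{1-\beta}<1$ |
| $\sigma^2(1-\alpha)\le1\le\sigma^2(1-\beta)$ | $1-\sigma^{-2}$ | $1$ | $1$ |
| $\sigma^2(1-\alpha)>1$ | $\alpha$ | $\sigma\sqrt{1-\alpha}$ | $\sigma\sqrt{1-\alpha}$ |

### A. Dependence on noise

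For $\sigma>1$, a fraction $1-\sigma^{-2}$ of the prior eigenvalues is unstable. A short training sequence compresses the disc and collects one eigenvalue per time step on its boundary. At $\alpha=1-\sigma^{-2}$ the boundary reaches the unit circle, and it stays there for all longer sequences. The formerly unstable fraction of the spectrum becomes marginal, with no tuning of $\sigma$. In task A this holds regardless of the targets, since it is driven by the requirement that the output not grow exponentially.

The boundary $\sigma^2(1-\alpha)=1$ and the value $u=\sigma^2(1-\alpha)$ beyond it are those of the BPKR at large depth. Here the renormalization factor is the squared radius of the ring.

### B. Dependence on the task

At $T=0$ even a stable prior develops a ring. A random sequence uses one marginal mode for every two targets, because a mode carries two parameters, its eigenvalue and its amplitude. The ring is separated from the disc by a gap until $\sigma^2(1-\alpha/2)=1$. As $\alpha\to2$, it absorbs the whole spectrum. Delayed recall uses one marginal mode per time step.

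Whenever $m>0$, spectra near $\mu_\infty$ have prior probability at most $e^{-cN^2}$ (Lemma 2 below, with $m=0$). The relative entropy of the Gibbs distribution with respect to the prior is therefore at least of order $N^2$, a finite amount *per synapse*.

### C. Predictor statistics

The transition also governs extrapolation beyond the training sequence.

**Corollary.** *Let $\mathcal V$ be the Gibbs variance of the next output $f_P$, given $W$ and $a$. If $\sigma^2(1-\alpha)>1$, then $\mathcal V\ge u^Pe^{-o(N)}$ in probability in all three tasks. In task C, $\mathcal V=u^Pe^{o(N)}$ for every $\sigma$.*

This is the recurrent counterpart of the factor $u^L$ in the predictor variance of a deep network.

## IV. Extensions

**Multiple sequences and outputs:** Suppose $\sigma^2(1-\alpha)\le1$. Then the Theorem for task A remains valid with $o(N)$ training sequences of length $P$ and any fixed number of outputs. Each sequence must obey the input bounds of task A, and the vector of all targets must have norm $o(N)$. The gains are defined from the first readout. The proof is at the end of Appendix F.

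## V. Discussion

**Summary:** Training on a sequence whose length is comparable to the network size reorganizes a finite fraction of the spectrum. Over a wide region of parameters, the typical solution has an extensive hidden chain of unit gain and an extensive set of marginal modes. These are the structures that earlier work introduced by design [2–5].

**Relation to other methods:** Measures made of a disc and a ring are known as equilibria of Ginibre eigenvalues under imposed constraints [21]. Here the constraints act on the outputs, and they determine both the mass and the radius of the ring. Padé poles of noisy series are known to cluster on the unit circle [22], which corresponds to the endpoint $\alpha=2$. Our proofs borrow three devices: the change of variables from coefficients to roots [23], output feedback [19], and the averaging over values familiar from Nevanlinna theory.

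**Limitations:** The Theorem concerns linear neurons at equilibrium and does not address training dynamics. It does not exclude $o(N)$ outlying eigenvalues. In task A, the training and test errors are controlled by subleading terms of the free energy, which we have not computed. The high-noise phase with several sequences is also left open.

## Appendix A: The renormalized ensemble

Constants $c,C>0$ may change from line to line and may depend on fixed parameters. A sequence of events is *negligible* if its probability is at most $e^{-cN^2}$ for large $N$. We write $F=F(m,u)$, and $\Delta(\Lambda)$ for the modulus of the Vandermonde determinant of a finite set $\Lambda$.

**Proof of Lemma 1:** Put $o_0=a/|a|$, and obtain $o_j$ by orthonormalizing $W^\top o_{j-1}$ against $o_0,\dots,o_{j-1}$. The vector $o_j$ is determined by $a,W^\top o_0,\dots,W^\top o_{j-1}$, and is orthogonal to the earlier $o_i$. Given these variables, $W^\top o_j$ therefore has law $\mathcal N(0,\sigma^2I/N)$. Its components along $o_0,\dots,o_j$ are $H_{0j},\dots,H_{jj}$. The remainder lies in $N-j-1$ dimensions and has norm $H_{j+1,j}$. Finally, the distance of $v_k$ from the span of its predecessors is $N^{-1/2}|a|H_{10}\cdots H_{k,k-1}$. ∎

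**The kernel:** Rotate the inputs so that $x_0$ lies along the first axis. The first column $b$ of $U$ contributes $N_0^{-1/2}\sum_{k\le t}x_{t-k,1}\,v_k^\top b$ to $f_t$, and the other columns contribute independently. Hence the leading $n\times n$ block of $K$ dominates $\sigma^2XQ_nX^\top$, where $X$ is lower triangular with diagonal entries $|x_0|/\sqrt{N_0}$. Equality holds if $N_0=1$. For $n\le\min(P,N)$ it follows that
$$
\det(K+TI)\ge T^{P-n}\,(\sigma^2|x_0|^2/N_0)^n\,e^{2D_n}. \tag{A1}
$$
In task C, $\det K=\sigma^{2P}e^{2D_P}$ and $Y^\top K^{-1}Y=1/(\sigma^2\pi_P)$. This gives Eq. (4).

**The ensemble $\Pi_n$:** For $n<N$, put $d=\max\{N-n,N/\sigma^2\}$ and $\theta=d-(N-n)$. Define a probability $\Pi_n$ on $(W,a)$, with normalization $z_n$, by
$$
e^{-D_n}\,\Pi=z_n\,\pi_n^{-\theta/2}\,\Pi_n. \tag{A2}
$$
Under $\Pi_n$, Lemma 1 holds with $u_j\sim\sigma^2\chi^2_{d_j}/N$, where $d_j=d$ for $j<n$ and $d_j=N-j$ otherwise. Moreover,
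$$
z_n=\prod_{j<n}\Big(\frac{2\sigma^2}N\Big)^{(d-N+j)/2}\frac{\Gamma(d/2)}{\Gamma((N-j)/2)}.
$$
If $n/N\to m<1$ and $u=\max\{1,\sigma^2(1-m)\}$, Stirling's formula gives
$$
\frac{\log z_n}{N^2}\to\frac12\int_0^mds\int_{1-s}^{u/\sigma^2}\log(\sigma^2v)\,dv=-F. \tag{A3}
$$
To see the last equality, split the inner integral at $1-m$. The second piece vanishes unless $u=1$, when it equals $-(1-m)G(1/[\sigma^2(1-m)])$.

**Concentration of the gains:** For $d\ge1$ and $|s|\le\frac12$, we have
$$
\mathbb E\,e^{(\chi_d-\sqrt d)^2/8}\le C,\qquad \mathbb E(\chi_d/\sqrt d)^{sd}\le Ce^{s^2d}.
$$
The first bound follows from strong log-concavity of the $\chi_d$ density, and the second from Stirling's formula. Let $\bar u_j=\sigma^2d_j/N$. By Chernoff's bound, for any $\varepsilon>0$ and any weights $0\le w_j\le Cd_j$, the events
$$
\sum_j(\sqrt{u_j}-\sqrt{\bar u_j})^2>\varepsilon N,\qquad
\Big|\sum_jw_j\log\frac{u_j}{\bar u_j}\Big|>\varepsilon N^2 \tag{A4}
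$$
are negligible under $\Pi_n$. So is the event $\|W\|_F^2>CN$ for large $C$.

## Appendix B: The spectrum of the renormalized ensemble

**Lemma 2.** *Let $n/N\to m\in[0,1)$ and $u=\max\{1,\sigma^2(1-m)\}$. For every weak neighborhood $\mathcal O$ of $\mu_\infty$, the event $\mu_N\notin\mathcal O$ is negligible under $\Pi_n$.*

*Proof.* Write $h_j=\sqrt{u_j}$, $h_N=0$ and $h(s)=\sqrt{u_\infty(s)}$. Let $\mathcal U_\mu(z)=\int\log|z-z'|\,d\mu(z')$ and $\Sigma(\mu,\nu)=\int\mathcal U_\mu\,d\nu$. The measure $\mu_\infty$ is a mixture of uniform measures on circles of radii $h(s)$, and $h$ is nonincreasing. Hence
$$
\mathcal U_{\mu_\infty}(z)=\int_0^1\log\max\{|z|,h(s)\}\,ds,\qquad
\Sigma(\mu_\infty,\mu_\infty)=2\int_0^1(1-s)\log h(s)\,ds.
$$

*Step 1: an upper bound on the potential.* Fix $z$ with $\varepsilon\le|z|\le1/\varepsilon$. Let $\psi_j$ be the characteristic polynomial of the leading $j\times j$ block of $H$, evaluated at $z$. Expansion along the last column gives
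$$
\psi_{j+1}=z\psi_j-\sum_{i\le j}H_{ij}\,h_{i+1}\cdots h_j\,\psi_i.
$$
Put $V_j^2=\sum_{i\le j}|h_{i+1}\cdots h_j\psi_i|^2$, so that $V_{j+1}\le h_{j+1}V_j+|\psi_{j+1}|$. The sum in the recursion equals $\sigma V_j\zeta_j/\sqrt N$. Given the gains and the earlier columns, $\zeta_j$ is a centered complex-valued Gaussian with $\mathbb E|\zeta_j|^2=1$. Thus $\mathbb E\exp(\sum_j|\zeta_j|^2/4)\le2^{N/2}$, and the event $\sum_j|\zeta_j|^2>\eta^4N^2$ is negligible for each $\eta>0$.

The quantity $M_j=|\psi_j|+\eta V_j$ satisfies
$$
M_{j+1}\le(1+\eta)\Big(\max\{|z|,h_{j+1}\}+\frac{\sigma|\zeta_j|}{\eta\sqrt N}\Big)M_j.
$$
Outside that negligible event, therefore,
$$
\mathcal U_{\mu_N}(z)\le\frac1N\sum_{j=1}^N\log\max\{|z|,h_j\}+\eta+\frac{\sigma\eta}{|z|}+o(1).
$$
Choose $\eta$ small and use Eq. (A4). The event $\mathcal U_{\mu_N}(z)>\mathcal U_{\mu_\infty}(z)+\varepsilon$ is then negligible, uniformly in the annulus. By Fubini's theorem and Markov's inequality, the set of such $z$ has area at most $\varepsilon$, outside a negligible event.

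*Step 2: a lower bound on the energy.* Condition on all rows of $H$ except the first. The characteristic polynomial is affine in that row. The coefficient of $H_{0j}$ is $-h_1\cdots h_j$ times a monic polynomial of degree $N-1-j$. The $N$ coefficients of the characteristic polynomial therefore have a joint density at most $N^{CN}/\prod_{l\ge1}h_l^{N-l}$.

The Jacobian from roots to coefficients is at most $2^N\Delta$. So the real monic polynomials with all roots bounded by $N$ and with $\Delta\le B$ occupy a volume at most $N^{CN}B$. Consequently, outside a negligible event, the spectrum $\Lambda$ satisfies $\Delta(\Lambda)\ge e^{-\varepsilon N^2}\prod_lh_l^{N-l}$. By Eq. (A4), with $w_l=N-l$, this gives
$$
2N^{-2}\log\Delta(\Lambda)\ge\Sigma(\mu_\infty,\mu_\infty)-4\varepsilon.
$$

*Step 3.* Suppose the lemma fails. Then we can select matrices, with $N\to\infty$ and $\varepsilon\to0$, that satisfy Steps 1 and 2 and $\|W\|_F^2\le CN$, but have $\mu_N\notin\mathcal O$. Their spectral measures have bounded second moments. Along a subsequence they converge to some $\mu\ne\mu_\infty$, and their potentials converge in $L^1_{\rm loc}$.

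Step 1 gives $\mathcal U_\mu\le\mathcal U_{\mu_\infty}$ almost everywhere. The inequality holds everywhere, because the left side is subharmonic and the right side is continuous. Averaging it over a large circle shows that $\mu$ has compact support. Step 2 and upper semicontinuity give $\Sigma(\mu,\mu)\ge\Sigma(\mu_\infty,\mu_\infty)$. Hence
$$
\Sigma(\mu,\mu)\le\Sigma(\mu,\mu_\infty)\le\Sigma(\mu_\infty,\mu_\infty)\le\Sigma(\mu,\mu).
$$
So $\mu-\mu_\infty$ has zero logarithmic energy. Two compactly supported probability measures of finite energy whose difference has zero energy coincide [25, Lemma I.1.8]. This is a contradiction. ∎

## Appendix C: Networks with a prescribed ring

We use two results on real Gaussian matrices [24]. Put $\kappa_k=[(N/\sigma^2)^k/k!]^{1/2}$.

**Eigenvalue density:** Fix the number of real eigenvalues. Take as coordinates the ordered real eigenvalues and the real and imaginary parts of the ordered eigenvalues in the upper half-plane. Their density is
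$$
e^{O(N\log N)}\Big(\prod_{k<N}\kappa_k\Big)\Delta(\Lambda)\prod_{\lambda\in\Lambda}e^{-N|\lambda|^2/2\sigma^2}\prod_{{\rm Im}\,\lambda>0}e^{s_\lambda^2}\operatorname{erfc}(s_\lambda), \tag{C1}
$$
where $s_\lambda=\sqrt{2N}\,{\rm Im}\,\lambda/\sigma$, and the first factor is a constant. The last product is at most $1$, and is $e^{-O(N\log N)}$ for bounded eigenvalues. Also, $N^{-2}\sum_{k<N}\log\kappa_k\to\frac38-\frac12\log\sigma$.

**Real Schur form:** $W$ is orthogonally equivalent to a block upper triangular matrix with diagonal blocks $Z_i$ of size one or two. Given these blocks, the entries above them are independent $\mathcal N(0,\sigma^2/N)$.

**Lemma 3.** *Fix $m'\in(0,1)$, $R>\rho:=\sigma\sqrt{1-m'}$ and $\varepsilon>0$, and let $n=\lfloor m'N\rfloor$. With prior probability at least*
$$
\exp\big\{-N^2\big[F(m',R^2)-\tfrac12m'^2\log R+o(1)\big]\big\},
$$
*$W$ has exactly one eigenvalue within $N^{-10}$ of each point $Re^{2\pi ij/n}$, and $\|W^k\|\le N(R+\varepsilon)^k$ for all $k$. The same holds for a principal submatrix of size $N-1$.*

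*Proof.* Complete these $n$ points by $N-n$ points in the disc of radius $\rho$. Choose them equidistributed, symmetric under conjugation, and separated by $cN^{-1/2}$, for example from a square lattice. The separation makes the logarithmic singularity uniformly integrable. At this configuration, $N^{-2}$ times the logarithm of Eq. (C1) tends to
$$
\frac38-\frac{\log\sigma}2+(1-m')^2\Big(\frac{\log\rho}2-\frac38\Big)+\Big(m'-\frac{m'^2}2\Big)\log R-\frac{m'R^2}{2\sigma^2}.
$$
Evaluating the integral in Eq. (5) shows that this equals $-F(m',R^2)+\frac12m'^2\log R$. Moving the points symmetrically by at most $N^{-10}$ does not change the limit, and sweeps a volume $e^{-O(N\log N)}$.

We may also require $\sum_i\|Z_i\|_F^2\le CN$, since for large $C$ the complement has much smaller probability.

For $|z|=R+\varepsilon$, expand the resolvent of the Schur form over increasing chains of blocks. Given the diagonal blocks, distinct chains are orthogonal in $L^2$, so
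$$
\mathbb E\|(z-W)^{-1}\|_F^2\le\frac N{\sigma^2}\prod_i\Big(1+\frac{\sigma^2}N\|(z-Z_i)^{-1}\|_F^2\Big)\le C_\varepsilon N.
$$
Here we used $\|(z-Z_i)^{-1}\|_F\le C_\varepsilon(1+\|Z_i\|_F)$. With conditional probability at least $\frac12$, the average of the resolvent norm over the circle is thus $O(\sqrt N)$. Cauchy's formula then bounds all powers of $W$. Replacing the size $N$ by $N-1$ changes none of these estimates. ∎

**Lower bound on $Z$ in task A:** Take $R=\sqrt u\ge1$ and $m'>m$. On the event of Lemma 3, and for $|a|\le N$, we have $K_{tt}\le N^C(R+\varepsilon)^{2t}$. Hadamard's inequality gives $\det(K+TI)\le N^{CN}(R+\varepsilon)^{P^2}$. The quadratic form in Eq. (2) is at most $|Y|^2/T=o(N^2)$. Therefore
$$
-N^{-2}\log Z\le F(m',u)-\tfrac12m'^2\log R+\tfrac12\alpha^2\log(R+\varepsilon)+o(1). \tag{C2}
$$
By Eq. (6), either $R=1$ or $m=\alpha$. The right side thus tends to $F$ as $m'\downarrow m$ and $\varepsilon\downarrow0$.

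## Appendix D: Storing a random sequence

We now prove Eq. (C2) in task B, with probability tending to one. Keep $R=\sqrt u$, $m'>m\ge\alpha/2$ and $n=\lfloor m'N\rfloor$. Write $Y(w)=\sum_{t<P}y_tw^t$. For a polynomial $A$, let $|A|$ be the Euclidean norm of its coefficients.

**Lemma 4.** *(a) A $p\times p$ Toeplitz matrix $S$ with independent standard Gaussian diagonals satisfies $\mathbb E\log|\det S|\ge\frac p2\log p-Cp$.*

*(b) With probability tending to one, there are real polynomials $A,B$ of degree less than $n$ such that $A(0)=1$, $AY\equiv B \pmod{w^P}$, $|A|\le N^{0.01}$ and $|B|\le N^{0.52}$.*

*Proof.* (a) Consider a symmetric circulant with eigenvalues $\ell_j=\ell_{p-j}$. Its $2p-1$ diagonal values have squared norm at most $\frac4p\sum_{j\le p/2}\ell_j^2$. If these $\ell_j$ are independent $\mathcal N(0,p/4)$, the diagonal values thus have covariance at most $I$. Hence $S$ is distributed as this circulant plus an independent matrix.

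In the Fourier basis, $\det S$ is a polynomial in the $\ell_j$, of degree $n_j\in\{1,2\}$ in $\ell_j$, where $\sum_j n_j=p$. The monomial $\prod_j\ell_j^{n_j}$ has coefficient one. For every complex $\zeta$ we have $\mathbb E\log|\ell_j-\zeta|\ge\frac12\log p-C$. Factoring in one variable at a time proves (a).

(b) Let $B$ be the part of $AY$ of degree less than $n$. A union bound on a fine grid gives $\max_{|w|=1}|Y(w)|\le N^{0.51}$ with probability tending to one, so it suffices to bound $|A|$. If $n\ge P$, take $A=1$.

Otherwise put $p=P-n$ and $t_j=(y_{k-j})_{n\le k<P}\in\mathbb R^p$. We need $\sum_{j<n}A_jt_j=0$. For $p\le q\le n$, let $\phi(q)=\mathbb E\log\det\sum_{j<q}t_jt_j^\top$. By stationarity,
$$
\phi(q+1)-\phi(q)=\mathbb E\log\Big[1+t_0^\top\Big(\sum_{j=1}^qt_jt_j^\top\Big)^{-1}t_0\Big].
$$
This is nonincreasing in $q$. For $q=n-1$, the bracket equals $|A|^2$ for the least-norm solution with $A_0=1$. Hadamard's and Jensen's inequalities give $\phi(n)\le p\log n$, and (a) gives $\phi(p)\ge p\log p-Cp$. Since $n-p\ge cN$,
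$$
\mathbb E\log|A|^2\le\frac{\phi(n)-\phi(p)}{n-p}\le C.
$$
As $|A|\ge1$, Markov's inequality completes the proof. ∎

**Reduction to a Gaussian integral:** Rotate $a$ onto the first axis, and write
$$
W=\begin{pmatrix}\xi_0&g^\top\\ \xi&W'\end{pmatrix},\qquad
U=\begin{pmatrix}b_0\\ b'\end{pmatrix},\qquad
\gamma_v(w)=g^\top(I-wW')^{-1}v.
$$
The Schur complement formula gives
$$
\Phi(w):=\sum_{t\ge0}f_tw^t=\frac{\sqrt{u_0}\,(b_0+w\gamma_{b'})}{1-w\xi_0-w^2\gamma_\xi}.
$$
Condition on $u_0$, $g$ and $W'$, and put $\omega=(\xi_0,\xi,b_0,b')$. Let $\Gamma(\omega)$ be the vector of the first $P$ Taylor coefficients of
$$
(1-w\xi_0-w^2\gamma_\xi)\,Y-\sqrt{u_0}\,(b_0+w\gamma_{b'}).
$$
Then $\Gamma$ is affine in $\omega$, and $\Gamma=L(\omega)(Y-f)$ with $L$ unit lower triangular. So $\{f=Y\}=\{\Gamma=0\}$, and the two maps have the same normal Jacobian on this set. By the coarea formula, the conditional density of $f$ at almost every $Y$ is the Gaussian density of $\Gamma$ at zero. It equals
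$$
\det(2\pi\,{\rm Cov}\,\Gamma)^{-1/2}\exp\Big(-\min_{\Gamma(\omega)=0}\frac{N\xi_0^2+N|\xi|^2+b_0^2+|b'|^2}{2\sigma^2}\Big), \tag{D1}
$$
provided ${\rm Cov}\,\Gamma$ is nonsingular, which we check below. It is therefore enough to exhibit one solution of small norm.

**An explicit solution:** Restrict to the event that $W'$ is as in Lemma 3, $1\le u_0\le2$, and $N^{1/3}\le|g|\le2N^{1/3}$. The last two conditions have probability $e^{-O(N^{5/3})}$. Let $\lambda_j$ be the $n$ ring eigenvalues of $W'$, let $e_j$ be unit right eigenvectors, and put $A_\circ(w)=\prod_j(1-\lambda_jw)$. Expand
$$
\frac A{A_\circ}=\sum_j\frac{p_j}{1-\lambda_jw},\qquad\frac B{A_\circ}=\sum_j\frac{q_j}{1-\lambda_jw},
$$
and choose
$$
\xi_0=-\sum_jp_j\lambda_j,\quad
\xi=-\sum_j\frac{p_j\lambda_j^2}{g^\top e_j}e_j,\quad
b_0=\sum_j\frac{q_j}{\sqrt{u_0}},\quad
b'=\sum_j\frac{q_j\lambda_j}{\sqrt{u_0}\,g^\top e_j}e_j.
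$$
These are real by conjugation symmetry. Since $\sum_jp_j=A(0)=1$, we get $\Gamma\equiv(AY-B)/A_\circ\equiv0\pmod{w^P}$.

Varying $A$ and $B$ in these formulas, with $A(0)=1$, makes $\Gamma$ arbitrary. Indeed, either $n\ge P$, or $t_1,\dots,t_{n-1}$ almost surely span $\mathbb R^p$. So ${\rm Cov}\,\Gamma$ is nonsingular. This also shows that the polynomial map from the weights to $f$ has full rank somewhere, so $f$ has a prior density.

**Its norm:** We have $p_j=A(1/\lambda_j)/\prod_{i\ne j}(1-\lambda_i/\lambda_j)$. At the exact points $Re^{2\pi ij/n}$ the denominator is $n$, and Parseval's identity gives $\sum_j|p_j|^2\le|A|^2/n$. The displacements of size $N^{-10}$ change this bound by at most a constant factor. Hölder's inequality then gives $\sum_j|p_j|^{0.9}\le CN^{0.1}|A|^{0.9}$.

The direction of $g$ is uniform, so $\mathbb E|g^\top e_j|^{-0.9}\le CN^{0.45-0.3}$. Hence $\mathbb E|\xi|^{0.9}\le CN^{1/4}|A|^{0.9}$, and the same bound holds for $b'$ with $B$ in place of $A$. With probability at least $\frac12$ over this direction,
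$$
|\xi_0|+|\xi|\le CN^{5/18}|A|,\qquad|b_0|+|b'|\le CN^{5/18}|B|.
$$
The exponent in Eq. (D1) is then $O(N^{1.6})$. Finally, ${\rm Var}\,\Gamma_t\le N^C(R+\varepsilon)^{2t}$, so Hadamard's inequality bounds the determinant as in task A. This proves Eq. (C2) in task B.

## Appendix E: The modes required by a random sequence

This Appendix treats the gapped phase of task B, where $m=\alpha/2$, $\sigma^2(1-m)<1$ and $u=1$. Put $n=\lfloor mN\rfloor$, $M=\lfloor P/2\rfloor$ and $b=U$. Define
$$
\mathcal Y=\big\{Y:\ |Y|\le N,\ \ |\det(y_{i+j})_{0\le i,j<M}|\ge e^{-N^{3/2}}\big\}.
$$
By Lemma 4(a) and Hadamard's inequality, the negative part of the logarithm of this determinant has mean $O(N\log N)$. So $Y\in\mathcal Y$ with probability tending to one.

Given $W$ and $a$, the first $k$ outputs have covariance $\sigma^2Q_k$. In every phase of task B we therefore have
$$
\Pi(|f|\le2N\mid W,a)\le N^{CN}e^{-D_k},\qquad k\le\min(P,N). \tag{E1}
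$$

**Lemma 5.** *Fix $r>1$ and $\delta\in(0,1)$. Let $\Phi=\sum_k f_kw^k$ be a rational function with $|f_k|\le2N$ for $k<P$ and $|\det(f_{i+j})_{i,j<M}|\ge e^{-N^{3/2}}$. Suppose the average of $\log_+|\Phi|$ on $|w|=r$ is at most $\sqrt N$. Then, for $N\ge N(r,\delta)$, $\Phi$ has at least $M-2\delta N$ poles in $|w|<r$.*

*Proof.* Suppose it has $n_0<M-2\delta N$ poles $w_i$ there, counted with multiplicity. Let
$$
J(w)=\prod_i\frac{r(w-w_i)}{r^2-\bar w_iw}.
$$
Choose $r'\in(1,r)$ with $r/r'\le r^{\delta/2}$. Since $|J|=1$ on $|w|=r$, the Poisson–Jensen formula gives $|J\Phi|\le e^{C\sqrt N}$ on $|w|=r'$. The $k$-th Taylor coefficients of $J$ and of $J\Phi$ are thus at most $e^{C\sqrt N}r'^{-k}$.

Let $S=(f_{k-j})$, with $M-1\le k\le2M-2$ and $0\le j<M$. This is the Hankel matrix with its columns reversed. Let $\mathcal S=S\oplus I$ act on $\ell^2$, with $S$ on the first $M$ coordinates. Identify power series with their coefficient sequences, and let $0\le i<q=\lfloor\delta N\rfloor$. The first $M$ entries of $\mathcal S(w^iJ)$ are the coefficients of $w^iJ\Phi$ of degrees $M-1,\dots,2M-2$, up to terms containing coefficients of $w^iJ$ of degree at least $M$. Therefore
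$$
|\mathcal S(w^iJ)|\le e^{C\sqrt N}r'^{-(M-\delta N)}\le e^{C\sqrt N}r^{-n_0-\delta N/2}.
$$

By Jensen's formula, the geometric mean of $|J|$ on the unit circle is at least $r^{-n_0}$, and that of a monic polynomial is at least $1$. So each $w^iJ$ is at distance at least $r^{-n_0}$ from the span of its predecessors. The $q$ vectors thus span a volume at least $r^{-n_0q}$.

The map $\mathcal S$ multiplies volumes by at least $|\det S|/\max\{1,\|S\|\}^M\ge e^{-2N^{3/2}}$. Hence
$$
e^{-2N^{3/2}}\le\big(e^{C\sqrt N}r^{-\delta N/2}\big)^q,
$$
which is false for large $N$. ∎

**Weak feedback:** The hypothesis on $\log_+|\Phi|$ can fail, for example for a pure delay line. We restore it by replacing $W$ with $W_\tau=W+\tau ba^\top/\sqrt N$, where $\tau$ is uniform on $[0,N^{-10}]$.

This replacement transforms both sequences $(W^\top)^ka$ and $W^kb$ by unit triangular matrices. It therefore preserves the gains and the Hankel determinant. It changes $\Phi$ into $\Phi_\tau=1/(\Phi^{-1}-\tau w)$. If $f\in\mathcal Y$, the new output vector has norm at most $2N$.

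For each $w$ with $|w|=r$, we have $\mathbb E_\tau\log_+|\Phi_\tau(w)|\le C\log N$, whatever the value of $\Phi(w)$. So Lemma 5 applies for at least half of the values of $\tau$. The poles of $\Phi_\tau$ are reciprocals of eigenvalues of $W_\tau$. Letting $r\to1$ and $\delta\to0$ slowly, we obtain a deterministic sequence $\delta_N\to0$ such that, for these $\tau$, $W_\tau$ lies in
$$
\mathcal C=\{\text{at least }(m-\delta_N)N\text{ eigenvalues have modulus at least }1-\delta_N\}.
$$
Except with probability $e^{-N^3}$, the norms $\|W\|_F$, $|a|$ and $|b|$ are at most $N^2$. The shift $W\mapsto W_\tau$ then changes the prior density by a factor $1+o(1)$. For every event $\mathcal E$ that depends only on the gains, it follows that
$$
\Pi(\mathcal E,\ f\in\mathcal Y)\le4\,\Pi(\mathcal E,\ \mathcal C,\ |f|\le2N)+e^{-N^3}. \tag{E2}
$$

**Lemma 6.** *Let $\Delta_n$ be the maximum of $\Delta(\Lambda')$ over all sets $\Lambda'$ of $n$ eigenvalues of $W$.*

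*(a) For $0<s<1$ and $W$ with distinct eigenvalues, $\mathbb E_a\,e^{-sD_n}\le(C_sN)^n\Delta_n^{-s}$.*

*(b) There is $s_0\in(0,1)$ such that $\mathbb E_\Pi[1_{\mathcal C}\,\Delta_n^{-s}]\le e^{-N^2F+o(N^2)}$ for $s_0\le s\le1$.*

*Proof.* (a) Take right eigenvectors $e_1,\dots,e_n$ for the maximizing set, scaled to span unit volume. Then
$$
e^{D_n}\ge|\det(v_k^\top e_j)|=N^{-n/2}\Delta_n\prod_j|a^\top e_j|.
$$
By multilinearity, we can choose $\tilde e_j\in\{{\rm Re}\,e_j,{\rm Im}\,e_j\}$ spanning a volume at least $2^{-n}$. We have $|a^\top e_j|\ge|a^\top\tilde e_j|$. Given its predecessors, $a^\top\tilde e_j$ is Gaussian with a deterministic standard deviation $\sigma_j$, and $\prod_j\sigma_j\ge(\sigma/2)^n$. Its conditional absolute moment of order $-s$ is at most $C_s\sigma_j^{-s}$. Multiplying these bounds proves (a).

(b) Put $q=N-n$ and $x_\lambda=N|\lambda|^2/\sigma^2$. Then $\kappa_k^2|\lambda|^{2k}e^{-x_\lambda}$ is the probability that a Poisson variable of mean $x_\lambda$ equals $k$. Let $\mathcal P(\lambda)$ be the probability that this variable is at most $q$. Laplace's expansion of the Vandermonde determinant gives
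$$
\Delta(\Lambda)\le\sum_{|\Lambda'|=n}\Delta(\Lambda')\,\Delta(\Lambda\setminus\Lambda')\prod_{\lambda\in\Lambda'}|\lambda|^q.
$$
Apply Hadamard's inequality to the matrix $(\kappa_k\lambda^k)$, with $k<q$ and $\lambda\in\Lambda\setminus\Lambda'$. The density (C1) is then at most
$$
N^{CN}\,\Delta_n\prod_{k=q}^{N-1}\frac{\kappa_k}{\kappa_q}\ \prod_{\lambda\in\Lambda}\mathcal P(\lambda)^{1/2}.
$$
The first product equals $\exp\{-\frac{N^2}2\int_0^ms\log[\sigma^2(1-s)]\,ds+o(N^2)\}$.

Chernoff's bound gives $\mathcal P(\lambda)\le e^{-qG(x_\lambda/q)}$ when $x_\lambda\ge q$. For $\rho<1\le|\lambda|$ we also have
$$
G(|\lambda|^2/\rho^2)\ge G(1/\rho^2)+(\rho^{-2}-1)(|\lambda|^2-1).
$$
Use this with $\rho^2=\sigma^2q/N\to\sigma^2(1-m)<1$. On $\mathcal C$, the density is consequently at most
$$
\Delta_n\exp\Big\{-N^2F+o(N^2)-cN\sum_\lambda(|\lambda|^2-1)_+\Big\}.
$$
By Hadamard's inequality, $\Delta_n\le N^N\exp\{\frac N2\sum_\lambda(|\lambda|^2-1)_+\}$. If $0\le1-s\le c$, the factor $\Delta_n^{1-s}$ is absorbed by half of the last term in the exponent. The remaining integral over the eigenvalues is at most $C^N$. ∎

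**Lemma 7.** *For $\varepsilon>0$, let $\mathcal E_\varepsilon$ be the event that $D_n\le-\varepsilon N^2$, or $D_k\ge2\varepsilon N^2$ for some $k\le n$. Then $\Pi(\mathcal E_\varepsilon,\ f\in\mathcal Y)\le e^{-N^2(F+c)}$ for some $c=c(\varepsilon)>0$ and large $N$.*

*Proof.* By Eq. (E2), we may work on the event $\mathcal C\cap\{|f|\le2N\}$. We bound three parts of it, omitting the common factor $e^{-N^2F+o(N^2)}$.

1. The part where $D_n\le-\varepsilon N^2$ has probability at most $e^{-s_0\varepsilon N^2}$, by Markov's inequality and Lemma 6.
2. Fix $s_1\in(s_0,1)$. The probability in Eq. (E1) is at most $1$, so it is also at most $N^{CN}e^{-s_1D_n}$. Apply Lemma 6(a) with $s_1$, and then Lemma 6(b) with $s_0$. The part where $\Delta_n\ge e^{\varepsilon N^2}$ has probability at most $e^{-(s_1-s_0)\varepsilon N^2}$.
3. The part where $\Delta_n<e^{\varepsilon N^2}$ and some $D_k\ge2\varepsilon N^2$ has probability at most $e^{-2\varepsilon N^2}e^{\varepsilon N^2}$, by Eq. (E1) and Lemma 6(b) with $s=1$.

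These parts cover $\mathcal E_\varepsilon$. ∎

## Appendix F: Proof of the Theorem

**Lower bounds:** We claim that there is a deterministic sequence $\eta_N\to0$ with
$$
Z\ge e^{-N^2(F+\eta_N)}, \tag{F1}
$$
with probability tending to one in task B. For tasks A and B this follows from Eq. (C2).

In task C, Eq. (A2) with $n=P$ gives
$$
Z=(2\pi\sigma^2)^{-P/2}\,z_P\ \mathbb E_{\Pi_P}\big[\pi_P^{-\theta/2}e^{-1/(2\sigma^2\pi_P)}\big]. \tag{F2}
$$
Restrict to $\bar u_j\le u_j\le\bar u_j+1/N$ for all $j<P$, an event of probability $e^{-O(N\log N)}$. There $\pi_P\ge1$. If $\theta>0$, then $\bar u_j=1$ and $\pi_P\le e$. Eq. (A3) now gives Eq. (F1).

**Upper bounds:** Let $\nu$ be $Z$ times the Gibbs law of $(W,a)$. In task B, multiply this measure by $1_{\mathcal Y}$ and average over $Y$. We show that $\nu$ is dominated by renormalized ensembles.

In task A, take $n=\min\{P,\lfloor mN\rfloor\}$. Then either $n=0$ or $\theta=0$, and Eqs. (A1)–(A3) give
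$$
\nu\le e^{-N^2F+o(N^2)}\,\Pi_n. \tag{F3}
$$
In task C, the integrand of Eq. (F2) is at most $N^{CN}$, so Eq. (F3) holds with $n=P$.

In task B, the Gaussian density of $Y$ is at most one. By Eq. (E1), for every $k\le\min(P,N)$,
$$
\nu\le\Pi(\,\cdot\,,\ f\in\mathcal Y)\le N^{CN}e^{-D_k}\,\Pi. \tag{F4}
$$
If $\sigma^2(1-m)\ge1$, this gives Eq. (F3) as in task A.

Otherwise we are in the gapped phase. By Lemma 7, we can let $\varepsilon=\varepsilon_N\to0$ so slowly that $\nu(\mathcal E_\varepsilon)=o(e^{-N^2(F+\eta_N)})$. Put $l=\lceil\sqrt\varepsilon N\rceil$. Outside $\mathcal E_\varepsilon$,
$$
\sum_{n-l<k\le n}\log\pi_k=2(D_n-D_{n-l})\ge-6\varepsilon N^2.
$$
So $\pi_k\ge e^{-6\sqrt\varepsilon N}$ for some $k$ in this range. Using that $k$ in Eqs. (F4), (A2) and (A3) gives
$$
1_{\mathcal E_\varepsilon^c}\,\nu\le e^{-N^2F+o(N^2)}\sum_{n-l<k\le n}\Pi_k, \tag{F5}
$$
where $k/N\to m$ uniformly.

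**Conclusion:** Taking total masses in Eq. (F3) or Eq. (F5) gives the upper bound in (i), with Markov's inequality over $Y$ in task B. Together with Eq. (F1), this proves (i).

Dividing by Eq. (F1) shows that any event that is negligible under these ensembles has Gibbs probability tending to zero. Part (ii) now follows from Eq. (A4), and part (iii) from Lemma 2. ∎

**Proof of the Corollary:** Given $W$ and $a$, the Gibbs law of $U$ is Gaussian. Conditioning further on $f_0,\dots,f_{P-1}$ and on all columns of $U$ but the first can only decrease the variance. By Appendix A,
$$
\mathcal V\ge\sigma^2(|x_0|^2/N_0)\,\pi_{P+1},
$$
with equality in task C. In the cases considered, $m=\alpha<1$, so $d_j\ge cN$ for $j\le P$. Eq. (A4), with $w_j=N$ for $j\le P$ and $w_j=0$ otherwise, gives $\log\pi_{P+1}=P\log u+o(N)$ in Gibbs probability. ∎

**Multiple sequences and outputs:** The normalization of the likelihood is $e^{o(N^2)}$. Dropping the errors of all sequences and outputs except the first therefore gives Eq. (F3).

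For the lower bound, use Lemma 3 with $R=1$, and restrict every readout to norm at most $N^{-C}(1+\varepsilon)^{-P}$. This restriction has probability at least $e^{-C\varepsilon N^2-O(N\log N)}$. The total squared output then has mean at most one, so the total squared error is $o(N^2)$ with probability at least $\frac12$. Letting $m'\downarrow m$ and $\varepsilon\downarrow0$ gives Eq. (F1), and the conclusion follows as before. ∎
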